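\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\nz}{nz}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Linearly Redundant Factors and Quadratic Rank Inflation under
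Dirichlet Process Column Clustering with Spike-and-Slab Sparsity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dirichlet process factor model of \citet{bb2026} disposes of a redundant
loading column by merging it with an equal column or by setting it to zero. We
ask what becomes of a column that is redundant only in being a linear
combination of other columns. We prove that the posterior can insist on such
columns, and we determine the order of magnitude of the resulting error for
models with simple structure. The dimension $p$ is fixed and the sample size
tends to infinity. When the data follow the classical second-order model, with
$q\ge4$ correlated factors and $m$ indicators of each, the posterior selects the
Schmid--Leiman bifactor pattern and reports rank $q+1$. Three indicators per
factor suffice if the idiosyncratic variances are known, and the conclusion
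persists for larger $m$ if they are unknown. When the factor correlations are
generated by a Steiner system, the posterior rank tends to
$\min\{p,q(q-1)/12\}$, so that a signal of rank about $\sqrt{12p}$ can be
declared to have full rank. In the other direction, for known variances, the
posterior rank is asymptotically at most $q(q+1)$ for every balanced simple
structure, and $O(q^3)$ for every truth of rank $q$, whatever the dimension and
the dictionary size. We also settle the overfitting conjecture of
\citet{bb2026}. It is false as stated, and under the untruncated prior rank
consistency holds at every truth of rank $q$ if and only if $q\le2$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A factor model explains the dependence among $p$ measured variables through a
smaller number of latent ones. For centred observations it reads
\begin{equation}
\label{eq:model}
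Y_1,\dots,Y_n\stackrel{\text{iid}}{\sim}\N_p(0,\Sigma),\qquad
\Sigma=F\Lambda F^\top+\Psi,
\end{equation}
where $F\in\R^{p\times M}$ is a dictionary of loading columns, and the positive
diagonal matrices $\Lambda$ and $\Psi$ hold the score variances and the
idiosyncratic variances. The number of factors is $R=\rank(F\Lambda F^\top)$. A
common Bayesian strategy is to choose $M$ generously, put a spike-and-slab prior
on the entries of $F$, and let the posterior discard what is not needed
\citep{west2003,carvalho2008,fs2023}.

\citet{bb2026} add a second means of discarding columns. They draw the columns
from a P\'olya urn with a spike-and-slab base measure, so that two columns can
coincide and count as one factor. With $\Psi$ known, they prove that the
posterior does not underestimate the true rank $q$, and they conjecture that it
does not overestimate it. The obstacles they identify are surplus columns that
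are very small or that arise from splitting a true column.

Vanishing and duplication are, however, only the two simplest linear
dependences. A column may be large, far from parallel to every other column, and
still lie in the span of the others. Neither the urn nor the spike is designed to
remove it. This raises the question studied here: \emph{does the posterior
retain linearly redundant columns, and by how much can they inflate the number
of factors?}

The answer is that it can prefer them. A factorization with extra columns can
have fewer non-zero entries than any factorization with $q$ columns, and in the
limit the posterior charges for entries. Once it has chosen such a support
pattern, the slab perturbs the loadings and destroys the linear dependence. The
posterior draws then have rank greater than $q$.

Our first result, Theorem~\ref{thm:second}, shows that this happens in a
standard model of psychometrics. Let each variable measure one of $q\ge4$
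factors, with equally many variables per factor, and let the factors be
correlated through one second-order factor. Equal positive correlations are an
example. The posterior then concentrates on one general factor and $q$ group
factors. The smallest instance has twelve variables and four factors, and it
refutes the conjecture. With enough variables per factor, the same pattern is
selected when $\Psi$ is unknown.

The error need not be small. Theorem~\ref{thm:steiner} gives truths of rank $q$,
again with one factor per variable, at which the posterior rank tends to
$q(q-1)/12$. Theorem~\ref{thm:ceiling} shows that this quadratic order is the
worst possible for such models, and that for an arbitrary truth the posterior
rank is bounded in terms of $q$ alone. Finally, Theorem~\ref{thm:small} shows
that rank consistency holds at every truth of rank one or two, and fails from
rank three onwards.

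Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model}
specifies the model. Section~\ref{sec:tools} develops a criterion under which the
posterior selects a given factorization. Sections~\ref{sec:second}
and~\ref{sec:steiner} apply it to second-order models and to Steiner systems.
Section~\ref{sec:ceiling} proves the upper bounds, Section~\ref{sec:small} treats
small ranks, and Section~\ref{sec:discussion} discusses the findings and their
limits.

\section{Related Work and Distinction from Existing Results}
\label{sec:related}

\subsection{Posterior Consistency for the Number of Factors}

Consistency has been proved in high dimension for several purpose-built priors.
\citet{gao2015} force the columns to be orthogonal, which rules out linear
dependence. \citet{ohn2022} use an Indian buffet prior with a strong penalty on
columns, tuned to the true sparsity. \citet{ohn2023} give all non-zero columns
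the same support and use a penalty that grows with $n$. These results leave open
whether an ordinary entry-wise prior would suffice, even in fixed dimension. We
show that it does not, and Corollary~\ref{cor:alpha} shows that a penalty on
columns must grow with the number of indicators if it is to repair the failure.

When $\Psi$ is unknown, a column with one non-zero entry can be absorbed into
$\Psi$. \citet{fs2023} discard such spurious columns and check the rest against
a counting rule for identification. The overestimation found here has a
different cause and survives both steps (Remark~\ref{rem:counting}).

\subsection{Marginal Likelihood Asymptotics}

The principle that marginal likelihoods are governed by volumes of sublevel sets
belongs to singular learning theory \citep{watanabe2009}.
Lemmas~\ref{lem:odds} and~\ref{lem:local} are elementary instances of it.
\citet{drton2025} compute the learning coefficients of dense factor models at
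generic truths. These increase with the number of fitted factors, so the marginal
likelihood favours the true order. \citet{nguyen2026} prove consistency of BIC
over families of sparse patterns, under the hypothesis that every correct model
of excessive order has a larger complexity count than the best correct model of
minimal order. We study the exact posterior over \emph{all} patterns, singular
ones included, at truths where the analogous hypothesis fails.

\subsection{Hierarchical Factor Models and Sparse Factorizations}

The representation of a second-order model through orthogonal general and group
factors is due to \citet{schmid1957}. Its relation to the bifactor model is
analysed by \citet{yung1999}, and its rank deficiency by \citet{waller2018}.
\citet{fang2021} characterize identifiability when the bifactor pattern is given.
\citet{hirose2014} observe that penalized orthogonal fits can misrepresent
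correlated factors. In linear algebra, \citet{johnston2024} show that
factorizations with small column supports can need more columns than the rank,
and relate their length to clique covers. Thus the existence of sparse,
overcomplete factorizations is known. Our contribution is to prove that the
posterior singles them out among all competing patterns, and to bound how far
this can go. Table~\ref{tab:related} summarizes the comparison.

\begin{table}[htbp]
\centering
\small
\caption{Results on selecting the number of factors.}
\label{tab:related}
\begin{tabular}{p{4.3cm}p{5.6cm}p{4.3cm}}
\hline
Source & Setting & Conclusion\\
\hline
\citet{gao2015}, \citet{ohn2022}, \citet{ohn2023}
 & Orthogonal columns or strong penalties; growing $p$ & Consistency\\
\citet{drton2025} & Dense loadings; generic truth & True order favoured\\
\citet{nguyen2026} & BIC with order-separating counts & Consistency\\
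\citet{bb2026} & Urn with entry-wise spikes & No underestimation\\
This article & Urn with entry-wise spikes; fixed $p$
 & Consistency at all truths iff $q\le2$; error can be of order $q^2$\\
\hline
\end{tabular}
\end{table}

\section{The Model and Its Reduction to Support Patterns}
\label{sec:model}

Throughout, $p$ and $M$ are fixed and $n\to\infty$. We write $\|\cdot\|$ for the
Frobenius norm, $\nz(U)$ for the number of non-zero entries of $U$, $\off(Z)$
for $Z$ with its diagonal set to zero, and $x\odot y=xy^\top+yx^\top$. The
letters $c,c'$ denote positive constants that may change from line to line.

\subsection{The Prior}
\label{sec:prior}

Following \citet[Section~3]{bb2026}, the $M$ columns of $F$ form a P\'olya urn
sequence with concentration $\alpha$ and base measure
\[
G_0=\bigl\{\pi_0\delta_0+(1-\pi_0)\N(0,\tau^2)\bigr\}^{\otimes p},
\qquad 0<\pi_0<1 .
\]
The diagonal entries $\lambda_1,\dots,\lambda_M$ of $\Lambda$ are independent
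inverse-gamma variables. The parameter $\alpha$ is fixed or has a fixed prior. We
consider two cases. In the \emph{known case}, which is the setting of the
conjecture, $\Psi$ equals its true value $\Psi_0$. In the \emph{unknown case},
its diagonal entries have independent inverse-gamma priors.

Let $\cP$ be the identity map in the known case and $\cP=\off$ in the unknown
case. A vector $u$ is \emph{active} if $\cP(uu^\top)\ne0$. This means that $u$
has at least one non-zero entry in the known case, and at least two in the
unknown case. A set of rows is active if its indicator vector is.

\subsection{Support Patterns}

Let $f_1^*,\dots,f_K^*$ be the distinct non-zero columns of $F$, in order of
appearance, and let $\mathcal C_1,\dots,\mathcal C_K$ be their clusters. Put
\[
u_j=\Bigl(\sum_{l\in\mathcal C_j}\lambda_l\Bigr)^{1/2}f_j^*,\qquad
U=[u_1,\dots,u_K].
\]
Then $\Sigma=UU^\top+\Psi$ and $R=\rank U$. A \emph{pattern} is a list
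$S=(S_1,\dots,S_K)$, $K\le M$, of non-empty subsets of $[p]=\{1,\dots,p\}$. Write
$|S|=\sum_j|S_j|$, and let $\R^S$ be the space of $p\times K$ matrices whose
$j$th column vanishes outside $S_j$.

The prior of $U$ is a finite mixture in which every pattern has positive weight.
Given $S$, the law of $U$ is a mixture of Gaussian laws on $\R^S$. Its density is
positive, continuous and bounded, since inverse-gamma variables have all negative
moments. In particular, given $S$, the rank $R$ almost surely equals the maximal
rank $R(S)$ of a matrix in $\R^S$. By K\"onig's theorem, $R(S)$ is both the size
of a largest matching of rows to columns in $S$ and the smallest number of rows
and columns that cover $S$.

\subsection{True Values and Simple Structure}

The true covariance is $\Sigma_0=A+\Psi_0$, where $A$ is positive semidefinite of
rank $q$ and $1\le q\le M$. Let $V$ be the column space of $A$. All stochastic
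limits refer to sampling from $\N_p(0,\Sigma_0)$.

We say that $A$ has \emph{balanced simple structure} if $p=mq$, the rows are
divided into $q$ groups of size $m$, and
\begin{equation}
\label{eq:simple}
A=L\Phi L^\top .
\end{equation}
Here $\Phi$ is a positive definite $q\times q$ matrix, and $L_{ia}\ne0$ exactly
when $a$ is the group $g(i)$ of row $i$. A \emph{transversal} is a set containing
one row from each group.

\begin{definition}
Let $U_*U_*^\top=A$. The posterior \emph{selects} $U_*$ if
\begin{enumerate}
\item[(i)] with posterior probability $1-O_P(n^{-1/4})$, the supports of the
active columns of $U$ are, up to order, those of the columns of $U_*$; and
\item[(ii)] the active columns of $U$ converge in posterior probability to the
columns of $U_*$, up to order and sign.
\end{enumerate}
\end{definition}

\section{Posterior Comparison of Support Patterns}
\label{sec:tools}

\subsection{From Prior Volumes to Posterior Odds}

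Let $\cB_\eps=\{\|\Sigma-\Sigma_0\|\le\eps\}$.

\begin{lemma}[Posterior odds]
\label{lem:odds}
Let $E,E'$ be events with $\Pi(E\cap\cB_\eps)=O(\eps^{\gamma})$ and
$\Pi(E'\cap\cB_\eps)\ge c\eps^{\gamma'}$ as $\eps\to0$, where
$\gamma,\gamma'>0$. Then
\[
\Pi(E\mid Y)\le\frac{\Pi(E\mid Y)}{\Pi(E'\mid Y)}
=O_P\bigl(n^{-(\gamma-\gamma')/2}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\widehat\Sigma=n^{-1}\sum_lY_lY_l^\top$. The likelihood is proportional to
$e^{-n\mathcal K(\Sigma)}$, where
$\mathcal K(\Sigma)=\frac12\sum_i(\mu_i-1-\log\mu_i)$ and the $\mu_i$ are the
eigenvalues of $\Sigma^{-1}\widehat\Sigma$. Uniformly for $\widehat\Sigma$ near
$\Sigma_0$, we have
$\mathcal K(\Sigma)\ge c\min(\|\Sigma-\widehat\Sigma\|^2,1)$ for all $\Sigma$,
and $\mathcal K(\Sigma)\le c'\|\Sigma-\widehat\Sigma\|^2$ for $\Sigma$ near
$\Sigma_0$.

Fix $h$ and suppose that $\|\widehat\Sigma-\Sigma_0\|\le h/\sqrt n$. The integral
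of $e^{-n\mathcal K}$ over $E'\cap\cB_{1/\sqrt n}$ is at least
$c_hn^{-\gamma'/2}$. Splitting $E$ into shells of width $1/\sqrt n$ around
$\Sigma_0$ bounds the integral over $E$ by
\[
c_h'\sum_{l\ge1}e^{-c(l-1)^2/2}\,(l/\sqrt n)^{\gamma}+e^{-cn}
=O(n^{-\gamma/2}).
\]
The claim follows because $\sqrt n\,\|\widehat\Sigma-\Sigma_0\|$ is tight.
\end{proof}

Define
\[
\phi(U)=\cP(UU^\top-A),\qquad
v_S(\eps)=\vol\bigl\{U\in\R^S:\ \|U\|^2\le\tr\Sigma_0+\sqrt p,\
\|\phi(U)\|\le\eps\bigr\}.
\]
Let $p_0=0$ in the known case and $p_0=p$ in the unknown case. For $\eps\le1$,
the event $\cB_\eps$ implies both constraints in $v_S(\eps)$. Given $U$, it also
confines each diagonal entry of $\Psi$ to an interval of length $2\eps$. Hence
\begin{equation}
\label{eq:upper}
\Pi(\{\text{pattern }S\}\cap\cB_\eps)\le c'\eps^{p_0}v_S(\eps).
\end{equation}
In the known case the reverse inequality also holds, with another constant. In
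both cases, if $U_*U_*^\top=A$ and $U_*$ has at most $M$ columns, then perturbing
the non-zero entries of $U_*$, and $\Psi_0$ if it is unknown, gives
\begin{equation}
\label{eq:lower}
\Pi(\cB_\eps)\ge c\,\eps^{p_0+\nz(U_*)} .
\end{equation}

\subsection{Local Volume Bounds}

The differential of $\phi$ on $\R^S$ at $U$ is $H\mapsto\cP(HU^\top+UH^\top)$.
Its image is
\[
\cT(S,U)=\spn\{\cP(e_i\odot u_j):i\in S_j\}.
\]
We write $\cT(U)$ for the subspace spanned by the generators with $U_{ij}\ne0$.
It is defined for any matrix $U$, without reference to a pattern.

A zero $U$ of $\phi$ in $\R^S$ has \emph{order at least $\gamma$} if the set
$\{\|\phi\|\le\eps\}$ has volume $O(\eps^\gamma)$ in some neighbourhood of $U$.
By compactness, if every zero has order at least $\gamma$, then
$v_S(\eps)=O(\eps^\gamma)$. This includes the case in which there is no zero.

\begin{lemma}[Local bounds]
\label{lem:local}
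Let $U\in\R^S$ be a zero of $\phi$, and let $\rho=\dim\cT(S,U)$.
\begin{enumerate}
\item[(a)] $U$ has order at least $\rho$.
\item[(b)] If some $H$ in the kernel of the differential satisfies
$\cP(HH^\top)\notin\cT(S,U)$, then $U$ has order at least $\rho+\frac12$.
\item[(c)] In the known case, $U$ has order at least
$\frac12(\rho+\sum_jd_j)$, where $d_j=|S_j|-\dim(V\cap\R^{S_j})$.
\item[(d)] In the known case, $v_S(\eps)\ge c\,\eps^{(\rho+|S|)/2}$ for small
$\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\rho$ components $x=(x_1,\dots,x_\rho)$ of $\phi$ with independent
differentials at $U$, and complete them to smooth local coordinates $(x,y)$. The
inequality $\|\phi\|\le\eps$ confines $x$ to a set of volume $O(\eps^\rho)$. This
proves (a).

For (b), choose $y$ so that $\partial/\partial y_1=H$ at $U$. Let $\omega$ be a
linear functional that vanishes on $\cT(S,U)$ but not at $\cP(HH^\top)$. The
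function $\omega\circ\phi$ has a critical point at $U$, so its second derivative
in $y_1$ there is $2\omega(\cP(HH^\top))\ne0$. On a small box this derivative is
bounded away from zero. On each segment in the $y_1$ direction, the set where
$|\omega\circ\phi|\le c'\eps$ therefore has length $O(\sqrt\eps)$. Fubini's
theorem gives (b).

For (c), let $Q$ be the orthogonal projection onto $V^\perp$. If
$\|\phi(U')\|\le\eps$, then
\begin{equation}
\label{eq:perp}
\|QU'\|^2=\tr\{Q\phi(U')\}\le\sqrt p\,\eps .
\end{equation}
The linear map $U'\mapsto QU'$ on $\R^S$ has rank $\sum_jd_j$, so
$(\sum_jd_j-\rho)_+$ of its components can be included among the coordinates
$y$. Each is confined to an interval of length $O(\sqrt\eps)$. The order is thus
at least $\rho+\frac12(\sum_jd_j-\rho)_+$, which gives (c).

For (d), consider $U+H_1+H_2$, with $H_1$ in the kernel of the differential,
$H_2$ in its orthogonal complement, $\|H_1\|\le c\sqrt\eps$ and
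$\|H_2\|\le c\eps$. Since $\phi$ is quadratic, $\|\phi\|\le\eps$ on this set if
$c$ is small. Its volume is a constant times $\eps^{(|S|-\rho)/2+\rho}$.
\end{proof}

For $I\subseteq[p]$, let $U_I$ consist of the rows of $U$ in $I$. Let $W_i(I)$ be
the span of the restrictions to $I$ of those columns of $U$ that are non-zero in
row $i$. Its dimension is non-decreasing in $I$.

\begin{lemma}[Adding a row]
\label{lem:row}
For $i\notin I$,
\[
\dim\cT(U_{I\cup\{i\}})\ge\dim\cT(U_I)+\dim W_i(I).
\]
In the known case, $W_i(I)$ may be replaced by $W_i(I\cup\{i\})$.
\end{lemma}

\begin{proof}
Restriction to $I\times I$ maps $\cT(U_{I\cup\{i\}})$ onto $\cT(U_I)$. Its kernel
contains $\cP(e_i\odot w)$ for every $w\in W_i(I\cup\{i\})$. This matrix
determines the restriction of $w$ to $I$, and in the known case it determines
$w$.
\end{proof}

\subsection{A Selection Criterion}

\begin{lemma}[Selection]
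\label{lem:select}
Let $U_*U_*^\top=A$, where $U_*$ has at most $M$ columns, each with at least two
non-zero entries. Put $d=\nz(U_*)$, and suppose the following.
\begin{enumerate}
\item[(C1)] The space $\cT(U_*)$ has dimension $d$. It contains no non-zero
matrix of the form $\cP(e_i\odot e_{i'})$, where $i=i'$ is allowed, or of the
form $\cP(e_i\odot u)$, where $u$ is a column of $U_*$ that vanishes in row $i$.
\item[(C2)] If $U$ has at most $M$ columns, $\phi(U)=0$ and $\dim\cT(U)\le d$,
then every active column of $U$ is a multiple of a column of $U_*$, and every
column of $U_*$ occurs in this way.
\end{enumerate}
Then the posterior selects $U_*$.
\end{lemma}

\begin{proof}
Let $S$ be a pattern whose active sets are not, up to order, the supports of the
columns of $U_*$. We show that each zero $U\in\R^S$ has order at least
$d+\frac12$. Part (i) of the definition then follows from \eqref{eq:upper},
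\eqref{eq:lower} and Lemma~\ref{lem:odds}, as there are finitely many patterns.

If $\dim\cT(S,U)>d$, use Lemma~\ref{lem:local}(a). Otherwise (C2) applies. It
gives $\cT(S,U)\supseteq\cT(U_*)$, and the two spaces are equal by dimension.
Every non-zero column $u_j$ is a multiple of a column of $U_*$ or of a coordinate
vector. By (C1), $S_j$ is then exactly the support of $u_j$.

Given the choice of $S$, two possibilities remain. Either two columns of $U$ are
non-zero multiples of the same column of $U_*$, or some $u_j$ is zero while $S_j$
is active. In both cases there is a vector $z\ne0$ with $Uz=0$, supported on
indices $j$ that have one and the same active set $S_j$. Take $h=e_i$ in the
known case and $h=e_i+e_{i'}$ in the unknown case, with distinct indices from
that set. Then $H=hz^\top\in\R^S$ lies in the kernel of the differential, and
$\cP(HH^\top)=\|z\|^2\cP(hh^\top)\notin\cT(U_*)$ by (C1).
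Lemma~\ref{lem:local}(b) gives order at least $d+\frac12$.

Now let the active sets of $S$ be the supports of $U_*$. Every zero $U\in\R^S$
has $\dim\cT(U)\le d$. By (C2), its active columns are $t_ju_{*j}$, up to order,
where $u_{*j}$ are the columns of $U_*$. Thus
$\sum_j(t_j^2-1)\cP(u_{*j}u_{*j}^\top)=0$. The differential at $U_*$ is injective
by (C1), so $t_j=\pm1$. By compactness, the event that the pattern is $S$ and the
active columns are at distance at least $\eta>0$ from every signed reordering of
$U_*$ is disjoint from $\cB_\eps$ for small $\eps$. Lemma~\ref{lem:odds} gives
part (ii).
\end{proof}

To verify (C1) we shall use the following fact.
\begin{itemize}
\item[$(*)$] If $x_a+x_{a'}=0$ for all pairs from a set of at least three
indices, or for all but at most one pair from a set of at least four, then $x=0$.
\end{itemize}
Indeed, the graph of these pairs is connected and contains a triangle. Note also
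that (C1) and (C2) are unchanged when the rows of all the matrices $U$ and $U_*$
are rescaled by the same non-zero constants.

\section{Overestimation in Second-Order Factor Models}
\label{sec:second}

\subsection{Main Result}

In a second-order model the factor covariance is $\Phi=bb^\top+\Delta$, with
$\Delta$ diagonal and positive definite. The Schmid--Leiman loading matrix is
\[
U_*=L\,[\,b,\ \Delta^{1/2}\,].
\]
It has $q+1$ columns and rank $q$. If $b$ has no zero entry, its first column
loads on every variable, each other column loads on one group, and
$\nz(U_*)=2p$.

\begin{theorem}[Selection of the bifactor pattern]
\label{thm:second}
Let $A$ be as in \eqref{eq:simple}, with $q\ge4$ and $\Phi=bb^\top+\Delta$, where
$b$ has no zero entry. Let $M\ge q+1$. Suppose that $m\ge3$ in the known case,
and that $m\ge8M$ in the unknown case. Then the posterior selects $U_*$. In the
known case,
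\[
\Pi(R=K=q+1\mid Y)=1-O_P(n^{-1/4}).
\]
In the unknown case, the same holds for the rank and the number of the active
columns.
\end{theorem}

No genericity is assumed: the theorem holds for all $L$, $b$ and $\Delta$ of the
stated form.

\subsection{Proof of Theorem~\ref{thm:second}}

The pattern of $U_*$ has a matching of size $q+1$, so it suffices to verify (C1)
and (C2) with $d=2p$. After rescaling rows, we may assume that $L$ has entries
$0$ and $1$ and that
\begin{equation}
\label{eq:normal}
\Phi=\one\one^\top+\diag(\delta_1,\dots,\delta_q),\qquad\delta_a>0 .
\end{equation}
The columns of $U_*$ are then multiples of $\one$ and of the group indicators
$\one_1,\dots,\one_q$.

\subsubsection*{Step 1: Condition (C1)}

The space $\cT(U_*)$ consists of the matrices $\cP Z$ with
\[
Z_{ii'}=x_i+x_{i'}+(y_i+y_{i'})\,1\{g(i)=g(i')\},\qquad x,y\in\R^p .
\]
If $\off(Z)=0$, then $(*)$ applied to transversals gives $x=0$, and $(*)$ applied
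to groups gives $y=0$. So $\cT(U_*)$ has dimension $2p$ and contains no non-zero
diagonal matrix. For later use, note that the dimension is twice the number of
rows even for unequal groups, provided each has at least three rows.

Suppose that $\cP Z$ is $e_i\odot e_{i'}$ with $i\ne i'$, or $e_i\odot\one_a$
with $a\ne g(i)$. On each transversal at most one pair has a non-zero entry, so
$x=0$ by $(*)$. Thus $Z$ vanishes across groups, which leaves only
$e_i\odot e_{i'}$ with $g(i)=g(i')$. In the known case, the diagonal entries give
$y=0$. In the unknown case $m\ge4$, and $(*)$ gives $y=0$. Either way $Z=0$, a
contradiction.

\subsubsection*{Step 2: Factorizations of the factor covariance}

Let $CC^\top=\Phi$, with any number of columns. Let $E_a$ be the span of the
columns of $C$ that are non-zero in row $a$. Put $\ell_a=\dim E_a$ and
$\ell(C)=\sum_a\ell_a$. Call $C$ \emph{hierarchical} if every column is a
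multiple of one of $\one,e_1,\dots,e_q$, and each of these occurs with a non-zero
coefficient.

\begin{lemma}
\label{lem:planes}
Let $\Phi$ be as in \eqref{eq:normal}. For any $q\ge1$, all $\ell_a$ are positive
and at most one equals $1$. For $q\ge4$, either $\ell(C)\ge2q+1$ or $C$ is
hierarchical.
\end{lemma}

\begin{proof}
The space $E_a$ contains $CC^\top e_a=\one+\delta_ae_a$, so $\ell_a\ge1$. Suppose
that $\ell_a=1$. The columns that are non-zero in row $a$ are multiples of
$\Phi e_a$, and their outer products sum to $\Phi e_ae_a^\top\Phi/\Phi_{aa}$. The
other columns, with row $a$ deleted, form a matrix $C'$ with
\[
C'C'^\top=\frac{\delta_a}{1+\delta_a}\,\one\one^\top+\diag(\delta_{a'}:a'\ne a).
\]
This is a positive multiple of a matrix of the form \eqref{eq:normal}. Since
$\Phi e_a$ has no zero entry, $\ell_{a'}(C)=\ell_{a'}(C')+1\ge2$ for $a'\ne a$.
This proves the first assertion. Applying that assertion to $C'$ gives
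\[
\ell(C)=q+\ell(C')\ge q+2(q-1)-1\ge2q+1\qquad(q\ge4).
\]

It remains to treat the case in which $q\ge4$ and every $E_a$ is a plane. These
planes span $\R^q$. Any two share a non-zero vector, because $\Phi_{aa'}\ne0$. We
claim that they all contain a common line. Let two distinct planes $E,E'$ of the
family meet in a line. Any member that does not contain this line lies in $E+E'$.
Some member $E''$ does not lie in $E+E'$, so it meets $E+E'$ exactly in that line.
A member that did not contain the line would then meet $E''$ only in zero. This
proves the claim.

Since the planes share a line and span $\R^q$, at least $q-1$ of them are
distinct. Write $zz^\top$ for the sum of the outer products of the columns on the
common line. If $E_a\ne E_{a'}$, only these columns can be non-zero in both rows,
so $z_az_{a'}=\Phi_{aa'}=1$. This holds for all but at most one pair, and the
graph of such pairs is connected and contains a triangle. Hence $z=\pm\one$ and
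$E_a=\spn(\one,e_a)$. These planes are distinct, so every column with two
non-zero entries is a multiple of $\one$. As $\ell_a=2$, a multiple of each $e_a$
occurs as well.
\end{proof}

\subsubsection*{Step 3: Condition (C2) in the known case}

If $UU^\top=A$, then two rows of $U$ in the same group are at distance zero. So
$U=LC$ with $CC^\top=\Phi$. We have $\dim\cT(C)\ge2q-1$ by induction on $q$. This
is clear for $q=1$. For $q\ge2$, delete a row with $\ell_a\ge2$ and apply
Lemma~\ref{lem:row}.

Now start from one transversal and add the other rows of $U$. By
Lemma~\ref{lem:row}, a row in group $a$ adds at least $\ell_a$ to the dimension.
If $C$ is not hierarchical, Lemma~\ref{lem:planes} gives
\begin{equation}
\label{eq:gap}
\dim\cT(U)\ge2q-1+(m-1)(2q+1)=2p+m-2>2p .
\end{equation}
This proves (C2).

\subsubsection*{Step 4: Condition (C2) in the unknown case}

Let $\phi(U)=0$ and $\dim\cT(U)\le2p$. The matrix $UU^\top-A$ is diagonal and has
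rank at most $N=M+q$. Call a row \emph{good} if its diagonal entry in this matrix
is zero, and let $G$ be the set of good rows. At most $N$ rows are not good. Good
rows in the same group are equal, so all good transversals give the same matrix
$C$, and $CC^\top=\Phi$.

\paragraph{Step 4(a): $C$ is hierarchical.}
Suppose not. Choose $m-N$ disjoint good transversals, and call the first $I$.
Lemma~\ref{lem:row} gives $\dim\cT(U)\ge\sum_{i\notin I}\dim W_i(I)$. Each of the
other $m-N-1$ transversals contributes at least $2q+1$ to this sum.

There remain $N$ rows in each group. Each contributes at least $1$, because
$W_i(I)$ contains $\Phi e_{g(i)}$. It contributes at least $2$ unless it is not
good or lies in a group with $\ell_a=1$, and there are at most $2N$ such
exceptions. Therefore
\[
\dim\cT(U)\ge(m-N-1)(2q+1)+2Nq-2N=2p+m-3M-5q-1 .
\]
This exceeds $2p$, because $m\ge8M$ and $q<M$, a contradiction.

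\paragraph{Step 4(b): Extension to the remaining rows.}
On $G$, each column of $U$ is now zero or a non-zero multiple of one of
$\one,\one_1,\dots,\one_q$, which we call its \emph{type}. All types occur. Any
four types are linearly independent, since the only relation involves all
$q+1\ge5$ of them.

Fix a row $i$ and put $G'=G\setminus\{i\}$. This set contains at least three rows
of each group, so $\dim\cT(U_{G'})=2|G'|$ by Step~1. For any row $i'\notin G'$,
in group $a$, the space $W_{i'}(G')$ is spanned by types and contains
$\one+\delta_a\one_a$. Its dimension is therefore at least $2$. Add the rows
outside $G'$ one at a time, with $i$ last. As $\dim\cT(U)\le2p$,
Lemma~\ref{lem:row} forces
\begin{equation}
\label{eq:inject}
\dim W_i([p]\setminus\{i\})=\dim W_i(G\setminus\{i\})=2
\qquad\text{for every row }i .
\end{equation}
Thus restriction from the first space to the second is injective.

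It follows that a column that vanishes on $G$ has at most one non-zero entry:
apply injectivity at a row where it is non-zero. It also follows that two columns
of the same type are proportional: apply injectivity at a good row where both are
non-zero. Let $w^0,w^1,\dots,w^q$ be the resulting directions, normalized to
agree on $G$ with $\one,\one_1,\dots,\one_q$. Matching coefficients on $G$ gives
\[
\off(A)=\off\Bigl(w^0w^{0\top}+\sum_a\delta_aw^aw^{a\top}\Bigr).
\]
Row $i$ of this identity, restricted to $G\setminus\{i\}$, reads
\[
\one+\delta_{g(i)}\one_{g(i)}=w^0_i\one+\sum_a\delta_aw^a_i\one_a .
\]
By \eqref{eq:inject}, at most two terms on the right are non-zero. Any four types
are independent, so the coefficients on the two sides agree. Hence $w^0=\one$ and
$w^a=\one_a$ on all rows. This proves (C2) and completes the proof. \qed

\subsection{Consequences}

\begin{remark}[The overfitting conjecture is false as stated]
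\label{rem:conj}
Conjecture~9.4 of \citet{bb2026} concerns the known case under a truncated prior.
The slab is restricted to $[-B_0\tau_0,B_0\tau_0]$, the score variances to
$[\underline\lambda,\overline\lambda]$, and the columns to at most $s_0$ non-zero
entries. Our proof uses only that the prior has a bounded density on each
pattern, and a density bounded below near $U_*$ on the pattern of $U_*$.

Take $q=4$, $m=3$, $s_0=p=12$, $M\ge5$, $\Psi_0=I$ and $F_0=[L\Phi^{1/2},0]$.
Scale $L$ down until their Assumption~7.4 holds and all entries of $U_*$ are
smaller than $\underline\lambda^{1/2}B_0\tau_0$ in modulus. The hypotheses of the
conjecture and both density requirements are then met, and the posterior
probability of $R=5$ tends to one. The shell prior that they suggest as a remedy
fails for the same reason whenever the non-zero entries of $U_*$ lie in the
interior of the shell. So does an independent entry-wise spike-and-slab prior
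with a Gaussian slab.
\end{remark}

\begin{remark}[Identification checks do not detect the error]
\label{rem:counting}
For $m\ge3$ the truth has the row-deletion property of \citet{anderson1956}, so
$q$ is the smallest number of factors that can reproduce $\Sigma_0$. Yet the
selected pattern has no column with a single entry, and any $l$ of its columns
cover at least $2l+1$ rows. It therefore passes the counting rule used by
\citet{fs2023}. Thresholding column norms does not help either, since all $q+1$
columns have non-zero limits.
\end{remark}

One might try to discourage the extra column by letting $\alpha$ decrease with
$n$. No fixed power of $n$ achieves this in all dimensions.

\begin{corollary}[Necessary penalty]
\label{cor:alpha}
In the known case of Theorem~\ref{thm:second}, let $\alpha=\alpha_n\in(0,1]$.
Then
\[
\Pi(R=q\mid Y)=O_P\bigl(\alpha_n^{-1}n^{-(m-2)/2}\bigr).
\]
In particular, rank consistency requires $\alpha_n=O(n^{-(m-2)/2})$.
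\end{corollary}

\begin{proof}
A pattern with $R(S)=q$ contains no matrix $LC$ with $C$ hierarchical, so
\eqref{eq:gap} holds at all its zeros. Let $E'$ be the event that the urn has
exactly $q+1$ clusters and the pattern is that of $U_*$. For $\alpha=1$ we have
$\Pi(E'\cap\cB_\eps)\ge c\eps^{2p}$, so the posterior odds of $\{R=q\}$ against
$E'$ are $O_P(n^{-(m-2)/2})$. Changing $\alpha$ reweights a partition with $l$
clusters in proportion to $\alpha^l$. Since $l\ge q$ on $\{R=q\}$, the odds
increase by a factor of at most $\alpha^{-1}$.
\end{proof}

\section{Quadratic Inflation of the Rank}
\label{sec:steiner}

\subsection{Main Result}

We now let many second-order factors act, each on four first-order factors. A
\emph{Steiner system} $S(2,4,q)$ is a family of four-element subsets of $[q]$,
called blocks, such that each pair of points lies in exactly one block. It has
$k=q(q-1)/12$ blocks, and it exists whenever $q\equiv1$ or $4\pmod{12}$
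\citep{hanani1961}.

Fix such a system with $q\ge16$. Let $B$ be a $q\times k$ matrix with one column
$b_\beta$ supported on each block $\beta$. For Lebesgue-almost every $B$, the $4k$
non-zero entries are algebraically independent over $\mathbb Q$; we then call $B$
\emph{generic}. The rows of the incidence matrix have the non-singular Gram
matrix $\frac{q-4}{3}I+\one\one^\top$, so a generic $B$ has rank $q$.

\begin{theorem}[Quadratic inflation]
\label{thm:steiner}
Let $A$ be as in \eqref{eq:simple}, with $m\ge2$ and $\Phi=BB^\top$ for a generic
$B$. Let $M\ge k$. In both the known and the unknown case, the posterior selects
$U_*=LB$. In the known case,
\[
\Pi\Bigl(K=\frac{q(q-1)}{12},\ \ R=\min\Bigl\{p,\frac{q(q-1)}{12}\Bigr\}
\Bigm|Y\Bigr)=1-O_P(n^{-1/4}).
\]
In the unknown case, the same holds for the number and the rank of the active
columns.
\end{theorem}

For $q=12m+1$ we have $k=p$. The posterior then concentrates on full rank,
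although the true rank is less than $\sqrt{12p}+1$. For example, with $p=1210$
variables and true rank $121$, the posterior rank tends to $1210$.

\subsection{Proof of Theorem~\ref{thm:steiner}}

In the pattern of $U_*$ all rows have the same number of entries, as do all
columns. By Hall's theorem it has a matching of size $\min(p,k)$. It remains to
verify (C1) and (C2) with $d=4km$. We may again assume that $L$ has entries $0$
and $1$. Write $\cT^\circ$ for the space $\cT$ computed with $\cP=\off$.

\subsubsection*{Step 1: Every factorization has a large tangent space}

The space $\cT^\circ(B)$ consists of the matrices with zero diagonal and entries
\begin{equation}
\label{eq:TB}
Z_{aa'}=B_{a\beta}B_{a'\beta}\,(x_{a\beta}+x_{a'\beta}),
\end{equation}
where $\beta$ is the block through $a$ and $a'$, and the $x_{a\beta}$ are
arbitrary. By $(*)$, its dimension is $4k$. We claim that for every real matrix
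$C$,
\begin{equation}
\label{eq:derivation}
\off(CC^\top)=\off(BB^\top)\quad\Longrightarrow\quad
\cT^\circ(C)\supseteq\cT^\circ(B).
\end{equation}
We use the classical link between algebraic independence and derivations. For
$a\in\beta$, the partial derivative with respect to $B_{a\beta}$ is a derivation
of the field $\mathbb Q(B)$. In characteristic zero, a derivation extends to any
finitely generated extension field \citep[Chapter~VIII, \S5]{lang2002}. So it
extends to a derivation $\partial$ of $\mathbb Q(B,C)\subset\R$. Applying
$\partial$ entry by entry gives
\[
\off\bigl\{(\partial C)C^\top+C(\partial C)^\top\bigr\}=\off(e_a\odot b_\beta).
\]
The real matrix $\partial C$ vanishes wherever $C$ does, so the left side lies in
$\cT^\circ(C)$. This proves \eqref{eq:derivation}.

Let $\phi(U)=0$, and partition the rows into transversals $I_1,\dots,I_m$. Let
$\pi$ retain only the off-diagonal entries of the submatrices $I_l\times I_l$. A
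generator $\cP(e_i\odot u_j)$ is sent into the single submatrix that contains row
$i$, so
\[
\pi\,\cT(U)=\bigoplus_{l=1}^m\cT^\circ(U_{I_l}).
\]
By \eqref{eq:derivation}, this space has dimension at least $4km=d$. Every
transversal belongs to some such partition. Consequently, if $\dim\cT(U)\le d$,
then
\begin{equation}
\label{eq:tight}
\dim\cT(U)=d,\qquad\pi\text{ is injective on }\cT(U),\qquad
\cT^\circ(U_I)=\cT^\circ(B)
\end{equation}
for every transversal $I$.

\subsubsection*{Step 2: Condition (C1)}

Since $\dim\cT(U_*)\le\nz(U_*)=d$, \eqref{eq:tight} applies to $U_*$. If
$g(i)=g(i')$, then $\pi$ annihilates $\cP(e_i\odot e_{i'})$, so this matrix lies
in $\cT(U_*)$ only if it is zero.

Each of the other matrices in (C1) has, on a suitable transversal and block,
exactly one pair with a non-zero entry. For $e_i\odot e_{i'}$, take a transversal
through $i$ and $i'$, and the block through $g(i)$ and $g(i')$. For
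$e_i\odot Lb_\beta$ with $g(i)\notin\beta$, take a transversal through $i$, and
the block through $g(i)$ and one point of $\beta$. By \eqref{eq:TB} and $(*)$, no
element of $\cT^\circ(B)$ has this form.

\subsubsection*{Step 3: Condition (C2)}

Let $U$ satisfy \eqref{eq:tight}, and let $f$ be a column of $U_I$ for a
transversal $I$. If $f_a\ne0$, then $\off(e_a\odot f)\in\cT^\circ(B)$. On a block
$\beta\ni a$, the three pairs that avoid $a$ have zero entries. By \eqref{eq:TB}
and $(*)$, $f$ is therefore proportional to $b_\beta$ on $\beta\setminus\{a\}$.

If $f_a$ and $f_{a'}$ are both non-zero, apply this at $a$ and at $a'$. It shows
that $f$ is a non-zero multiple of $b_\beta$ on the whole block $\beta$ through
$a$ and $a'$. Suppose that also $f_{a''}\ne0$ for some $a''\notin\beta$. Let
$\beta'$ be the block through $a',a''$, and $\beta''$ the block through $a'',a$.
The three blocks are distinct, and
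\[
1=\frac{f_a}{f_{a'}}\cdot\frac{f_{a'}}{f_{a''}}\cdot\frac{f_{a''}}{f_a}
=\frac{B_{a\beta}\,B_{a'\beta'}\,B_{a''\beta''}}
      {B_{a'\beta}\,B_{a''\beta'}\,B_{a\beta''}} ,
\]
contrary to genericity. So every column of $U_I$ with at least two non-zero
entries equals $tb_\beta$ for some block $\beta$ and some $t\ne0$.

Now let $u$ be an active column of $U$. It is not supported within one group, for
otherwise $\cP(uu^\top)$ would be a non-zero element of $\cT(U)$ annihilated by
$\pi$. Hence its restriction to some transversal is $tb_\beta$ with $t\ne0$.
Exchanging one row of the transversal leaves at least three non-zero entries
unchanged, so the restriction is still $tb_\beta$. All transversals are reached
by such exchanges, and so $u=tLb_\beta$. Finally, every block occurs, because
$\Phi_{aa'}\ne0$ for each pair within it. This proves (C2). \qed

\section{An Upper Bound for Arbitrary Truths}
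\label{sec:ceiling}

The posterior rank is trivially at most $\min(p,M)$. The next result replaces
this with a bound that depends on neither.

\begin{theorem}[Ceiling on the posterior rank]
\label{thm:ceiling}
In the known case, let $A$ be any positive semidefinite matrix of rank $q\le M$.
Put $D=q(q+1)/2$, and let $s$ be the smallest support size of a non-zero vector
in $V$. The following hold with posterior probability tending to one.
\begin{enumerate}
\item[(a)] $R\le q+(q+1)D$.
\item[(b)] If $s\ge2$, then $R\le K\le D+qD/(s-1)$.
\item[(c)] If $s>q$, or if $A$ has balanced simple structure, then
$R\le q(q+1)$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:steiner}, the bound in (c) is sharp up to a factor $12+o(1)$
along $q\equiv1,4\pmod{12}$.

\begin{proof}
We use a standard consequence of resolution of singularities
\citep[Chapter~7]{watanabe2009}. Let $f$ be a non-negative polynomial, not
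identically zero, whose zero set is non-empty and lies in the interior of a
closed ball. Then the volume of $\{f\le t\}$ in the ball is of exact order
$t^{\lambda}(\log1/t)^{l}$ as $t\to0$, for some $\lambda>0$ and some integer
$l\ge0$.

Applied to $f=\|\phi\|^2$, this shows that $v_S(\eps)=\eps^{\kappa(S)+o(1)}$ for
an exponent $\kappa(S)$. Set $\kappa(S)=\infty$ if $\phi$ has no zero in $\R^S$,
and let $\kappa_*=\min_S\kappa(S)<\infty$. By Lemma~\ref{lem:odds} and the
two-sided form of \eqref{eq:upper}, the posterior concentrates on the patterns
with $\kappa(S)=\kappa_*$. Fix such a pattern.

\emph{Step 1: Every set $S_j$ supports a non-zero vector of $V$.}
Suppose that $V\cap\R^{S_j}=\{0\}$. By \eqref{eq:perp}, $\|\phi(U)\|\le\eps$
implies $\|u_j\|^2\le c'\eps$. If $S^-$ is obtained by deleting $S_j$, it follows
that $v_S(\eps)\le c'\eps^{1/2}v_{S^-}(c'\eps)$. Hence
$\kappa(S)\ge\kappa(S^-)+\frac12$, a contradiction.

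\emph{Step 2: Pruning.}
Choose a zero $U\in\R^S$ that minimizes $\rho=\dim\cT(S,U)$. By
Lemma~\ref{lem:local}(c),
\begin{equation}
\label{eq:kappalow}
\rho+\sum_jd_j\le2\kappa_* .
\end{equation}
All columns of $U$ lie in $V$, so their outer products lie in a space of
dimension $D$. Carath\'eodory's theorem for cones gives a set $J$ of at most $D$
indices, and numbers $t_j>0$, with $A=\sum_{j\in J}t_ju_ju_j^\top$. Put
$S'=(S_j)_{j\in J}$ and $U'=(\sqrt{t_j}\,u_j)_{j\in J}$. Then
$\cT(S',U')\subseteq\cT(S,U)$. Since $|S_j|\le d_j+q$, Lemma~\ref{lem:local}(d)
yields
\[
2\kappa_*\le2\kappa(S')\le\rho+\sum_{j\in J}|S_j|
\le\rho+\sum_{j\in J}d_j+qD .
\]
Together with \eqref{eq:kappalow}, this gives
\begin{equation}
\label{eq:budget}
\sum_{j\notin J}d_j\le qD .
\end{equation}

\emph{Step 3: Counting.}
If $d_j=0$, then $\R^{S_j}\subseteq V$. All such columns together contribute at
most $q$ to the rank of a matrix in $\R^S$. By \eqref{eq:budget} there are at
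most $D+qD$ other columns. This proves (a).

By Step~1, the space $V\cap\R^{S_j}$ has dimension $l=|S_j|-d_j\ge1$. It contains
a non-zero vector that vanishes at $l-1$ prescribed rows of $S_j$, so
$s\le d_j+1$. Now \eqref{eq:budget} gives (b).

If $s>q$, then (b) gives $R\le2D=q(q+1)$. For a balanced simple structure we have
$s=m$. So either $s>q$, or $R\le p=mq\le q^2$. This proves (c).
\end{proof}

\section{Rank Consistency: The Exact Range}
\label{sec:small}

\subsection{Main Result}

\begin{theorem}[Consistency holds at all truths only up to rank two]
\label{thm:small}
Consider the known case, with the prior of Section~\ref{sec:prior}.
\begin{enumerate}
\item[(a)] If $q\le2$, then $\Pi(R\ne q\mid Y)=O_P(n^{-1/4})$ for every $p$, every
$A$ of rank $q$ and every $M\ge q$.
\item[(b)] For every $q\ge3$ there is a matrix $A$ of rank $q$ such that
$\Pi(R>q\mid Y)\to1$ in probability for every $M>q$.
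\end{enumerate}
\end{theorem}

Both parts use the following fact. If $X$ has full column rank, then
$ZX^\top+XZ^\top=0$ exactly when $Z=X\Gamma$ with $\Gamma$ skew-symmetric.

\subsection{Proof of Part (a)}

\subsubsection*{Step 1: Reduction}

Let $d$ be the minimum of $\nz(X)$ over $p\times q$ matrices with $XX^\top=A$. At
a zero $U\in\R^S$, every $Z\in\cT(S,U)$ satisfies $QZQ=0$. So
Lemma~\ref{lem:local}(b) applies to any kernel element with a column outside $V$.
By \eqref{eq:lower} and Lemmas~\ref{lem:odds} and~\ref{lem:local}, we may restrict
attention to patterns with a zero $U$ such that
\begin{equation}
\label{eq:survive}
\rho=\dim\cT(S,U)\le d,\qquad
\text{every kernel element has all its columns in }V .
\end{equation}
Such a pattern has $R(S)\ge\rank U=q$. We show that $R(S)\le q$.

Write $U=XO$, where $X$ is $p\times q$ with rows $x_i$, and $O=[o_1,\dots,o_K]$
satisfies $OO^\top=I_q$. Let $N$ be the number of non-zero rows of $X$. Let $O_i$
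be the family $(o_j:i\in S_j)$, and let $E_i$ be its span. Since $X=UO^\top$, we
have $x_i\in E_i$. The differential sends $H$ to $ZX^\top+XZ^\top$, where
$Z=HO^\top$ ranges over the matrices whose $i$th row lies in $E_i$.

Call row $i$ \emph{free} if $e_i\in V$, that is, if $x_i$ is outside the span of
the other rows. If $O_i$ is linearly dependent, some non-zero kernel element is
supported in row $i$. So, by \eqref{eq:survive}, the family $O_i$ is independent
for every row that is not free. In particular, a zero row with $E_i=\{0\}$
belongs to no $S_j$.

\subsubsection*{Step 2: Rank one}

Here $d=N$, and $\rho$ is the number of rows with $E_i\ne\{0\}$. Hence the zero
rows belong to no $S_j$. If $N=1$, then $R(S)=1$. If $N\ge2$, no row is free, so
each non-zero row belongs to exactly one $S_j$. A column with $o_j\ne0$ already
contains all these rows, and so $K=1$.

\subsubsection*{Step 3: Rank two}

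A rotation of $X$ creates a zero entry in any chosen row, so $d\le2N-1$.

\emph{Case 1: $E_i=\R^2$ for every non-zero row.}
Then $\rho=\sum_i\dim E_i-1\ge2N-1$. Thus $\rho=d=2N-1$, the zero rows belong to
no $S_j$, and no two non-zero rows are parallel. If $N=2$, then $R(S)\le2$. If
$N\ge3$, no row is free, so $|S|=2N$ and no $o_j$ vanishes. Each $o_j$ is
orthogonal to at most one non-zero row, so $|S_j|\ge N-1$.

If $K\ge3$, it follows that $N=K=3$, that the $S_j$ are the three pairs of
non-zero rows, and that the $o_j$ are pairwise independent. The kernel has
dimension $6-5=1$, and $V\cap\R^{S_j}$ is the line through $u_j$. By
\eqref{eq:survive}, a non-zero kernel element has columns $t_ju_j$, and then
$\sum_jt_jo_jo_j^\top=0$. This is impossible for three pairwise independent
vectors in $\R^2$. Hence $K\le2$.

\emph{Case 2: $E_i$ is a line for some non-zero row $i$.}
Then $\rho=\sum_{i'}\dim E_{i'}$. Each $o_j$ is parallel to $x_i$ if $i\in S_j$,
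and orthogonal to $x_i$ otherwise. After a rotation, every $o_j$ lies on a
coordinate axis. Each $E_{i'}$ is then a coordinate subspace containing $x_{i'}$,
so $\rho\ge\nz(X)\ge d$. Equality holds throughout, and
$\dim E_{i'}=\nz(x_{i'})$ for every row.

Choose two columns whose vectors $o_j$ are non-zero and lie on different axes.
Row $i'$ of $U$ has $\nz(x_{i'})$ non-zero entries in these two columns. If the
row is not free, these are all of its entries in the pattern $S$.

If no row is free, the two columns cover $S$. If two rows are free, then $N=2$,
and these two rows cover $S$. If exactly one row is free, then $N\ge3$ and the
other non-zero rows are parallel. In that case
$\nz(X)=d\le N+1<2(N-1)+1$, so the parallel rows lie on a coordinate axis, and one
row and one column cover $S$. In every case $R(S)\le2$. \qed

\subsection{Proof of Part (b)}

Theorem~\ref{thm:second} covers $q\ge4$. For $q=3$, let $w=(1,1,1,2)^\top$, and
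let $C$ be the $6\times4$ matrix with rows $w_le_j^\top-w_je_l^\top$ for $j<l$.
These rows span $w^\perp$. Form $U_*$ by repeating each row four times, and put
$A=U_*U_*^\top$. Then $p=24$, $\rank A=3$ and $\nz(U_*)=48$.

Let $R(S)\le3$, and let $U\in\R^S$ satisfy $UU^\top=A$. The rows of $U$ come in
six groups of four equal rows. Three rows or columns cover $S$, and each group has
a row outside this cover. So $U$ has at most three non-zero columns. They form a
matrix $X=U_*T$, where the columns of $T$ are an orthonormal basis of $w^\perp$.

We count the zeros of $CT$. To a column $z$ of $T$, associate the function
$y_j=z_j/w_j$ on four points with probabilities $(1,1,1,4)/7$. The three
functions are non-zero, centred and uncorrelated. The zeros of $Cz$ correspond to
the pairs with $y_j=y_l$. There are at most three such pairs if $y$ takes two
values, and at most one otherwise.

Two uncorrelated two-valued functions would give two independent events, with
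probabilities $l/7$ and $l'/7$ for some $1\le l,l'\le6$. This is impossible,
because $7$ does not divide $ll'$. Hence at most $3+1+1=5$ of the $18$ entries of
$CT$ vanish, and $\nz(X)\ge52$.

The skew-symmetric $3\times3$ matrices form a space of dimension three, so
$\dim\cT(S,U)\ge52-3=49$. Lemma~\ref{lem:local}(a), \eqref{eq:lower} and
Lemma~\ref{lem:odds} give $\Pi(R\le3\mid Y)=O_P(n^{-1/2})$. \qed

\section{Discussion}
\label{sec:discussion}

\subsection*{Theoretical findings}

An entry-wise spike-and-slab posterior looks for an economical factorization of
the signal, and economy in entries is different from economy in columns. The two
lead to the same rank when $q\le2$. From rank three onwards they can disagree,
and for balanced simple structures the worst disagreement is of order $q^2$.
Exact merging does not prevent this, because the surplus columns are neither
small nor close to one another.

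The selected factors can be scientifically meaningful. In
Theorem~\ref{thm:second} they are the general factor and the group residuals of
the model that generated the data. The error lies in reading their number as the
dimension of the signal. In the known case the surplus eigenvalues of $UU^\top$
tend to zero, although no selected column does. The spectrum of the posterior
draws therefore reveals a redundancy that their supports and column norms
conceal.

\subsection*{Limitations}

All results concern fixed $p$ and $M$. In the known case the rank is a function
of $\Sigma$, so the theorem of \citet{doob1949} gives rank consistency at
prior-almost every truth. Our counterexamples thus lie in a prior null set, as any
counterexample must. What makes them relevant is that this null set contains
every balanced second-order model with non-zero second-order loadings, $q\ge4$
and $m\ge3$.

Theorems~\ref{thm:ceiling} and~\ref{thm:small}(a) are proved for known $\Psi$ and
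the untruncated prior. Truncation could remove the comparison factorizations that
their proofs use. For arbitrary truths, the largest posterior rank is determined
only to lie between order $q^2$ and order $q^3$. By Theorem~\ref{thm:ceiling}(b),
growth faster than $q^2$ would require $V$ to contain vectors with $o(q)$
non-zero entries.

\subsection*{Future work}

Besides closing that gap, it would be useful to know whether the condition
$m\ge8M$ in Theorem~\ref{thm:second} can be replaced by one that does not involve
$M$. Another question is whether a prior that allows correlated scores restores
rank consistency at every truth without a penalty that depends on $n$.

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1956)]{anderson1956}
Anderson, T.~W. and Rubin, H. (1956). Statistical inference in factor analysis.
\emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and
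Probability} 5, 111--150.

\bibitem[Bhattacharya and Bhattacharya(2026)]{bb2026}
Bhattacharya, D. and Bhattacharya, S. (2026). Bayesian nonparametric factor
analysis via marginalized Dirichlet process column clustering with spike-and-slab
sparsity. arXiv:2609.34546.

\bibitem[Carvalho et~al.(2008)]{carvalho2008}
Carvalho, C.~M., Chang, J., Lucas, J.~E., Nevins, J.~R., Wang, Q. and West, M.
(2008). High-dimensional sparse factor modeling: applications in gene expression
genomics. \emph{Journal of the American Statistical Association} 103, 1438--1456.

\bibitem[Doob(1949)]{doob1949}
Doob, J.~L. (1949). Application of the theory of martingales. In \emph{Le Calcul
des Probabilit\'es et ses Applications}, 23--27. CNRS, Paris.

\bibitem[Drton et~al.(2025)]{drton2025}
Drton, M., Gross, E., Kosta, D., Leykin, A., McCormack, A., Sullivant, S. and
Windisch, D. (2025). Singular learning theory for factor analysis.
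arXiv:2511.15419.

\bibitem[Fang et~al.(2021)]{fang2021}
Fang, G., Guo, J., Xu, X., Ying, Z. and Zhang, S. (2021). Identifiability of
bifactor models. \emph{Statistica Sinica} 31, 2309--2330.

\bibitem[Fr\"uhwirth-Schnatter et~al.(2023)]{fs2023}
Fr\"uhwirth-Schnatter, S., Hosszejni, D. and Lopes, H.~F. (2023). Sparse Bayesian
factor analysis when the number of factors is unknown. arXiv:2301.06459.

\bibitem[Gao and Zhou(2015)]{gao2015}
Gao, C. and Zhou, H.~H. (2015). Rate-optimal posterior contraction for sparse
PCA. \emph{Annals of Statistics} 43, 785--818.

\bibitem[Hanani(1961)]{hanani1961}
Hanani, H. (1961). The existence and construction of balanced incomplete block
designs. \emph{Annals of Mathematical Statistics} 32, 361--386.

\bibitem[Hirose and Yamamoto(2014)]{hirose2014}
Hirose, K. and Yamamoto, M. (2014). Estimation of an oblique structure via
penalized likelihood factor analysis. \emph{Computational Statistics \& Data
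Analysis} 79, 120--132.

\bibitem[Johnston et~al.(2024)]{johnston2024}
Johnston, N., Moein, S. and Plosker, S. (2024). The factor width rank of a
matrix. arXiv:2405.11556.

\bibitem[Lang(2002)]{lang2002}
Lang, S. (2002). \emph{Algebra}, revised third edition. Springer, New York.

\bibitem[Nguyen and Hirose(2026)]{nguyen2026}
Nguyen, H.~D. and Hirose, K. (2026). Consistency of the Bayesian information
criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

\bibitem[Ohn and Kim(2022)]{ohn2022}
Ohn, I. and Kim, Y. (2022). Posterior consistency of factor dimensionality in
high-dimensional sparse factor models. \emph{Bayesian Analysis} 17, 491--514.

\bibitem[Ohn et~al.(2023)]{ohn2023}
Ohn, I., Lin, L. and Kim, Y. (2023). A Bayesian sparse factor model with adaptive
posterior concentration. arXiv:2305.18488.

\bibitem[Schmid and Leiman(1957)]{schmid1957}
Schmid, J. and Leiman, J.~M. (1957). The development of hierarchical factor
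solutions. \emph{Psychometrika} 22, 53--61.

\bibitem[Waller(2018)]{waller2018}
Waller, N.~G. (2018). Direct Schmid--Leiman transformations and rank-deficient
loadings matrices. \emph{Psychometrika} 83, 858--870.

\bibitem[Watanabe(2009)]{watanabe2009}
Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}.
Cambridge University Press.

\bibitem[West(2003)]{west2003}
West, M. (2003). Bayesian factor regression models in the ``large $p$, small
$n$'' paradigm. In \emph{Bayesian Statistics 7}. Oxford University Press.

\bibitem[Yung et~al.(1999)]{yung1999}
Yung, Y.-F., Thissen, D. and McLeod, L.~D. (1999). On the relationship between
the higher-order factor model and the hierarchical factor model.
\emph{Psychometrika} 64, 113--128.

\end{thebibliography}

\end{document}
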